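\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of a Stability Theorem for Event-Triggered Control Systems with Time Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Zhang, Gharesifard, and Braverman~\cite{ZGB24} on event-triggered control of nonlinear time-delay systems. The dynamics and the feedback are Lipschitz on bounded sets, and a Lyapunov--Krasovskii functional decays at rate $\mu$ up to a term in the sampling error. The triggering threshold is the sum of a state-dependent term of weight $\sigma<\mu$ and a positive term driven by a decaying exponential. The theorem states that the closed loop is globally asymptotically stable and free of Zeno behavior. We obtain both conclusions from the usual Lyapunov estimate and one bound on the length of the trajectory. No Halanay-type inequality or case distinction on the parameters is needed, and the Lipschitz assumptions on the comparison functions are removed.
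\end{abstract}

\section{Introduction}\label{Sec1}

In~\cite{ZGB22}, Zhang, Gharesifard, and Braverman introduced a triggering rule for nonlinear time-delay systems whose threshold contains the function $ae^{-b(t-t_0)}$. Under a Lyapunov condition and Lipschitz conditions, they proved that for $a>0$ the solutions are bounded and converge to zero, and that events do not accumulate if $b$ is small. In~\cite{ZGB24}, they proved that the same conditions give stability, and exclude Zeno behavior for every $b>0$. Stability is derived there from a Halanay-type inequality on each sampling interval and an induction over the intervals. Zeno behavior is excluded by a separate estimate of the inter-event times, in two cases according to the size of $b$. We know of no other proof of this theorem. Later work on a related rule for linear systems also rests on a Halanay-type inequality and a two-case analysis of the inter-event times (see~\cite{Z23,JZ26}).

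In this note, we estimate the length of the trajectory. Added to the norm of the initial function, the length dominates every past state, so it controls the delayed state and the held sample alike. It therefore satisfies an ordinary linear differential inequality that contains neither the delay nor the event times. The resulting bound serves twice: small solutions stay small on bounded time intervals, and a path of finite length cannot contain infinitely many steps of a fixed size. This proves Theorems~1 and~2 of~\cite{ZGB24}, with the Lipschitz condition on the dynamics understood on bounded sets, as it is in the proofs given there. No result of~\cite{ZGB22} or~\cite{ZGB24} is assumed; the ideas we borrow are credited in Remark~\ref{rem.compare}.

Section~\ref{Sec2} describes the system and the hypotheses, and Section~\ref{Sec3} contains the length inequality. The theorem is proved and discussed in Section~\ref{Sec4}. Section~\ref{Sec5} gives two examples, and Section~\ref{Sec6} concludes.

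\section{Problem Formulation}\label{Sec2}

We work in the setting of~\cite{ZGB22,ZGB24}. Let $\mathbb{R}^+=[0,\infty)$ and let $\|\cdot\|$ be the Euclidean norm. For $\tau>0$, the space $\mathcal{C}_\tau$ of continuous functions $[-\tau,0]\to\mathbb{R}^n$ carries the supremum norm $\|\cdot\|_\tau$, and $x_t\in\mathcal{C}_\tau$ is the segment $s\mapsto x(t+s)$. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions $\mathbb{R}^+\to\mathbb{R}^+$ that vanish at zero, and $\mathcal{K}_\infty$ consists of the unbounded ones.

The control system is
\begin{equation}\label{system}
\left\{\begin{array}{l}
\dot{x}(t)=f(t,x_t,u(t)),\\
u(t)=k(x(t_i)),\quad t\in[t_i,t_{i+1}),\\
x_{t_0}=\varphi\in\mathcal{C}_\tau,
\end{array}\right.
\end{equation}
where $f:\mathbb{R}^+\times\mathcal{C}_\tau\times\mathbb{R}^m\to\mathbb{R}^n$ and $k:\mathbb{R}^n\to\mathbb{R}^m$ satisfy $f(t,0,0)=0$ and $k(0)=0$. As in~\cite[Section~II]{ZGB22}, the plant is taken to be locally well posed: every initial time, initial function, and constant input determine a unique maximal solution, which is locally absolutely continuous from the initial time on. Global existence is not assumed. In terms of the sampling error $\epsilon(t)=x(t_i)-x(t)$, $t\in[t_i,t_{i+1})$, the input is $u=k(x+\epsilon)$.

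\begin{assumption}\label{A}
There are a functional $V(t,\phi)=V_1(t,\phi(0))+V_2(t,\phi)$, functions $\alpha_1,\alpha_2,\alpha_3\in\mathcal{K}_\infty$ and $\chi\in\mathcal{K}$, and a constant $\mu>0$ with the following properties:
\begin{itemize}
\item[(i)] $\alpha_1(\|\phi(0)\|)\le V_1(t,\phi(0))\le\alpha_2(\|\phi(0)\|)$ and $0\le V_2(t,\phi)\le\alpha_3(\|\phi\|_\tau)$;
\item[(ii)] along the solutions of~\eqref{system}, the function $v(t)=V(t,x_t)$ is continuous, and its upper right Dini derivative satisfies
\[
\mathrm{D}^+v(t)\le-\mu v(t)+\chi(\|\epsilon(t)\|).
\]
\end{itemize}
\end{assumption}

This is Assumption~II.1 of~\cite{ZGB24}, without its Lipschitz requirement on $V_2$. Given $\sigma\ge0$ and $a,b>0$, the event times are
\begin{equation}\label{trigger}
t_{i+1}=\inf\left\{t\ge t_i \mid \chi(\|x(t_i)-x(t)\|)=\sigma\alpha_1(\|x(t)\|)+\chi\big(ae^{-b(t-t_0)}\big)\right\}.
\end{equation}
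At $t=t_i$, the left side of the equation in~\eqref{trigger} is zero and the right side is positive. By continuity, $t_{i+1}>t_i$, and
\begin{equation}\label{enforce}
\chi(\|\epsilon(t)\|)\le\sigma\alpha_1(\|x(t)\|)+\chi\big(ae^{-b(t-t_0)}\big)
\end{equation}
as long as the solution is defined. Solving from one event to the next yields a solution on an interval $[t_0-\tau,t^*)$. If there are infinitely many events, then $t^*=\lim_i t_i$. Otherwise, $t^*$ is the end of the maximal interval of existence for the last input. Thus $t^*=\infty$ means that the solution is global and has no \emph{Zeno behavior}, that is, each bounded interval contains finitely many events.

The system is \emph{globally asymptotically stable} if all its solutions are global and tend to zero, and for each $t_0$ and $\varepsilon>0$ there is a $\delta>0$ such that $\|\varphi\|_\tau<\delta$ implies $\|x(t)\|<\varepsilon$ for all $t\ge t_0$.

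Theorem~1 of~\cite{ZGB24} further assumes that $\alpha_1^{-1}$, $\chi$, and $k$ are locally Lipschitz, and that $f$ is locally Lipschitz in $\phi$ and in $u$. In its proof, the last condition supplies Lipschitz constants on balls of arbitrary radius, independent of the other arguments. We use it in the same sense, except that the constants may also depend on the time horizon. We call $f$ \emph{Lipschitz on bounded sets} if, on each bounded subset of its domain, it is Lipschitz in $\phi$ and in $u$ with a single constant. Some such uniformity is indispensable. If constants are required only near each point, as in the wording of~\cite[Definition~5]{ZGB22}, then Zeno behavior can occur (Example~\ref{ex.zeno}).

We need only one consequence of the Lipschitz conditions:
\begin{itemize}
\item[(G)] for all $R,T>0$ there is an $L=L(R,T)>0$ such that
\[
\|f(t,\phi,k(z))\|\le L\max\{\|\phi\|_\tau,\|z\|\}\quad\text{whenever } t\le T,\ \|\phi\|_\tau\le R,\ \|z\|\le R.
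\]
\end{itemize}
It holds if $k$ is locally Lipschitz and $f$ is Lipschitz on bounded sets, because
\[
f(t,\phi,k(z))=\big[f(t,\phi,k(z))-f(t,0,k(z))\big]+\big[f(t,0,k(z))-f(t,0,k(0))\big].
\]
It is also enough to have, for each $T$, these Lipschitz bounds for $\|\phi\|_\tau,\|z\|\le r$ with some $r>0$, provided $f(t,\phi,k(z))$ is bounded on bounded sets. Indeed, where $\max\{\|\phi\|_\tau,\|z\|\}\ge r$, a bound $B$ gives (G) with $L=B/r$.

\section{Length Inequality}\label{Sec3}

The following form of Gronwall's inequality keeps the length of the path in its conclusion.

\begin{lemma}\label{lem}
Let $x:[-\tau,T)\to\mathbb{R}^n$ be continuous, and locally absolutely continuous on $[0,T)$. Suppose that $L>0$ and $\|\dot{x}(t)\|\le L\max_{-\tau\le s\le t}\|x(s)\|$ for almost all $t\in[0,T)$. Then
\begin{equation}\label{length}
\|x(t)\|\le\ell(t):=\|x_0\|_\tau+\int_0^t\|\dot{x}(s)\|\,\mathrm{d}s\le\|x_0\|_\tau\,e^{Lt}\quad\text{for }0\le t<T.
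\end{equation}
\end{lemma}

\begin{proof}
By the triangle inequality, $\|x(s)\|\le\ell(t)$ for $-\tau\le s\le t$. Hence $\dot{\ell}=\|\dot{x}\|\le L\ell$ almost everywhere, and $e^{-Lt}\ell(t)$ is nonincreasing.
\end{proof}

We will also use the linear case of the comparison lemma~\cite[Lemma~3.4]{Khalil}: if $v$ and $h$ are continuous on $[0,T)$, $\mathrm{D}^+v\le-cv+h$, $\dot{y}=-cy+h$, and $v(0)\le y(0)$, then $v\le y$ on $[0,T)$.

\section{Main Results}\label{Sec4}

The theorem below contains Theorems~1 and~2 of~\cite{ZGB24}. Those two statements differ only in their Lipschitz hypothesis on $\alpha_1^{-1}$, and we make none.

\begin{theorem}\label{thm}
Let Assumption~\ref{A} hold, and let $0\le\sigma<\mu$, $a>0$, and $b>0$. Suppose that $k$ is locally Lipschitz and $f$ is Lipschitz on bounded sets or, more generally, that \textup{(G)} holds. Then system~\eqref{system} with the event times~\eqref{trigger} has no Zeno behavior and is globally asymptotically stable.
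\end{theorem}

\begin{proof}
Translate time so that $t_0=0$. Fix $\rho>0$, let $\|\varphi\|_\tau\le\rho$, and put $c=\mu-\sigma>0$.

\emph{Decay.} Since $\alpha_1(\|x(t)\|)\le v(t)$, condition~(ii) and~\eqref{enforce} give $\mathrm{D}^+v\le-cv+\chi(ae^{-bt})$. By comparison, for $0\le t<t^*$,
\begin{equation}\label{decay}
\alpha_1(\|x(t)\|)\le y(t):=e^{-ct}\big(\alpha_2(\rho)+\alpha_3(\rho)\big)+\int_0^te^{-cs}\chi\big(ae^{-b(t-s)}\big)\,\mathrm{d}s.
\end{equation}
The integrand is at most $\chi(a)e^{-cs}$, so $y$ is bounded on $\mathbb{R}^+$, and $y(t)\to0$ by dominated convergence. In particular, $\|x\|\le R:=\max\{\rho,\alpha_1^{-1}(\sup y)\}$ on $[-\tau,t^*)$. By (G), Lemma~\ref{lem} therefore applies with $L=L(R,T)$ for every finite $T\in(0,t^*]$. Note that $y$ and $R$ are the same for all $\varphi$ with $\|\varphi\|_\tau\le\rho$.

\emph{Global existence and absence of Zeno behavior.} Suppose that $t^*<\infty$. By~\eqref{length} with $T=t^*$, the trajectory has finite length, so $x(t)$ has a limit as $t\uparrow t^*$. At every event, \eqref{trigger} and the strict monotonicity of $\chi$ give
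\[
\|x(t_{i+1})-x(t_i)\|\ge ae^{-bt_{i+1}}\ge ae^{-bt^*}>0.
\]
As the limit exists, there are only finitely many events. But then the solution for the last input can be continued from $x_{t^*}\in\mathcal{C}_\tau$, contrary to its maximality. Hence $t^*=\infty$. Since $\rho$ is arbitrary, \eqref{decay} shows that every solution tends to zero.

\emph{Stability.} Take $\rho=1$. Given $\varepsilon>0$, choose $T>0$ with $y(t)<\alpha_1(\varepsilon)$ for all $t\ge T$, and let $\delta=\min\{1,\varepsilon e^{-L(R,T)T}\}$. If $\|\varphi\|_\tau<\delta$, then $\|x(t)\|<\varepsilon$ for $0\le t<T$ by~\eqref{length}, and for $t\ge T$ by~\eqref{decay}.
\end{proof}

\begin{remark}\label{rem.compare}
Estimate~\eqref{decay} is the Lyapunov estimate in the proof of~\cite[Theorem~2]{ZGB22}, with the integral left unevaluated. The idea of proving stability of this system by pairing a growing bound with a decaying one is due to~\cite{ZGB24}. It is an instance of the principle that a uniformly attractive, robust equilibrium is stable (see, e.g.,~\cite{MW19}). Excluding Zeno behavior through continuity of the trajectory and positivity of the threshold, with no explicit inter-event time, is known for linear infinite-dimensional systems~\cite{BMT19,BBELL26}. Differentiating an integral majorant, as in Lemma~\ref{lem}, is the classical proof of Gronwall's inequality.

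The simplification comes from applying that majorant to the whole sampled trajectory and using it for both conclusions. Lemma~\ref{lem} replaces the lemma on Dini derivatives, the Halanay-type inequality, and the induction over events in~\cite{ZGB24}. Finite length replaces the inter-event estimates of both~\cite{ZGB22} and~\cite{ZGB24}. Since no decay rate is then needed, the cases $b<c$, $b=c$, and $b>c$ do not arise, nor do the Lipschitz constants of $\chi$ and $\alpha_1^{-1}$.
\end{remark}

\begin{remark}\label{rem.quant}
The quantitative conclusions of the earlier proofs can still be read off. Suppose, as in~\cite{ZGB24}, that $L$ is independent of $T$ and that $\chi$ and $\alpha_1^{-1}$ are locally Lipschitz. Then the above $\delta$ is independent of $t_0$, and we again set $t_0=0$. If $0<\eta\le\min\{b,c\}$ and $\eta<\max\{b,c\}$, then
\[
\int_0^te^{-cs}e^{-b(t-s)}\,\mathrm{d}s\le\frac{e^{-\eta t}}{\max\{b,c\}-\eta}.
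\]
Thus~\eqref{decay} gives $\|x(t)\|\le Ce^{-\eta t}$ for $t\ge-\tau$ and $\|\varphi\|_\tau\le\rho$, with $C=C(\rho,\eta)$. A weighted geometric mean of this bound and~\eqref{length} is
\begin{equation}\label{holder}
\|x(t)\|\le C^{L/(L+\eta)}\,\|\varphi\|_\tau^{\eta/(L+\eta)},
\end{equation}
which is the estimate of~\cite[Remark~1]{ZGB24} up to the values of the constants. If $b<c$, we may take $\eta=b$, and then $\|\dot{x}\|\le LCe^{b\tau}e^{-bt_i}$ almost everywhere on $[t_i,t_{i+1})$. Each inter-event time $h=t_{i+1}-t_i$ therefore satisfies $he^{bh}\ge ae^{-b\tau}/(LC)$. This gives a positive lower bound independent of $i$, as in~\cite[Theorem~2]{ZGB22}.
\end{remark}

\section{Illustrative Examples}\label{Sec5}

Neither example is used in the proof. The first shows that the exponential growth allowed by~\eqref{length} does occur.

\begin{example}\label{ex.growth}
Let $t_0=0$ and $\tau=\ln2$, and consider the scalar system
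\[
\dot{x}(t)=2x(t-\tau)+u(t),\qquad k(x)=-4x,
\]
so that $\dot{x}(t)=-4x(t)+2x(t-\tau)-4\epsilon(t)$. For $V_1=|\phi(0)|$ and $V_2=3\int_{-\tau}^0e^{s/2}|\phi(s)|\,\mathrm{d}s$,
\[
\mathrm{D}^+v\le-|x(t)|+\Big(2-\frac{3}{\sqrt2}\Big)|x(t-\tau)|-\frac12V_2+4|\epsilon|\le-\frac12v+4|\epsilon|.
\]
Hence Theorem~\ref{thm} applies with $\mu=1/2$, $\chi(s)=4s$, $\sigma=0$, and $a=b=1$.

For $d>0$, let $\varphi(s)=d(2-e^s)$, so that $\|\varphi\|_\tau=3d/2$. Substitution shows that $x(t)=d(2-e^t)$ up to the first event, which occurs when $d(e^{t_1}-1)=e^{-t_1}$. Consequently $e^{t_1}>d^{-1/2}$ and $|x(t_1)|>\sqrt{d}-2d$. The system is stable, yet $|x(t_1)|/\|\varphi\|_\tau\to\infty$ as $d\to0$. In particular, \eqref{holder} cannot in general be replaced by a bound linear in $\|\varphi\|_\tau$.
\end{example}

The second example shows that a Lipschitz condition near each point of $\mathcal{C}_\tau$ does not suffice. The reason is that balls in $\mathcal{C}_\tau$ are not compact.

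\begin{example}\label{ex.zeno}
Identify $\mathbb{R}^2$ with $\mathbb{C}$, with imaginary unit $\mathrm{j}$, and let $t_0=0$ and $\tau=1$. For $-1\le t<1$, put
\[
\zeta(t)=e^{-t+\mathrm{j}\theta(t)},\qquad\theta(t)=\int_0^t\frac{\mathrm{d}s}{e^{-s}-e^{-1}}.
\]
Then $|\zeta|>e^{-1}$, and $\theta(t)\to\infty$ as $t\uparrow1$. The set $\Gamma=\{\zeta_t\mid0\le t<1\}$ is closed in $\mathcal{C}_\tau$. Indeed, $t\mapsto\zeta_t$ is continuous on $[0,1)$, and no sequence $\zeta_{s_p}$ with $s_p\to1$ is equicontinuous, because the duration of the half turn ending at $s_p$ tends to zero. The function
\[
q(\phi)=\operatorname{dist}(\phi,\Gamma)+\big|\,|\phi(0)|-e^{-1}\big|
\]
is therefore Lipschitz and positive everywhere on $\mathcal{C}_\tau$. Let $k=0$ and
\[
f(t,\phi,u)=\Big(-1+\frac{\mathrm{j}}{q(\phi)}\Big)\phi(0)+u.
\]
This $f$ is autonomous and Lipschitz in a neighborhood of every point, so the plant is locally well posed. Every closed-loop solution satisfies $\frac{\mathrm{d}}{\mathrm{d}t}|x|=-|x|$. Thus Assumption~\ref{A} holds with $V_1=|\phi(0)|$, $V_2=0$, $\mu=1$, and $\alpha_1,\alpha_2,\alpha_3,\chi$ all equal to the identity.

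Since $q(\zeta_t)=e^{-t}-e^{-1}$, the solution with $\varphi=\zeta_0$ is $\zeta$. Take $\sigma=0$, $a=e^{-1}$, and any $b>0$. After any $t_i<1$, the solution completes a half turn before time $1$, and so moves a distance greater than $2e^{-1}>a$ from $\zeta(t_i)$. Hence $t_{i+1}<1$, and infinitely many events occur in $[0,1)$.
\end{example}

\section{Conclusions}\label{Sec6}

For dynamics and feedback that are Lipschitz on bounded sets, we have derived the stability theorem of~\cite{ZGB24} from two scalar linear differential inequalities, one for the Lyapunov functional and one for the length of the trajectory. Under Assumption~\ref{A}, the argument treats all $0\le\sigma<\mu$ and $a,b>0$ at once and includes global existence. It needs no Lipschitz condition on $\alpha_1^{-1}$ or $\chi$.

\end{document}
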